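# Repeated Ascents of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can get worse with more examples. Lin & Lee (2024) explained two such phenomena, *early ascent* and *bounded efficacy*, using the Bayes-optimal predictor for a Gaussian mixture of linear tasks. Each phenomenon is a single turn of the risk curve. We determine how many turns their model permits. Let $n$ be the smaller of the context budget and the number of examples at which task learning sets in. With correct labels, we construct priors whose risk has order $n^{1/4}$ ascents of constant height. We prove that no prior does more: the total variation of the risk curve is always $O(n^{1/4})$. For noiseless biased labels the sharp order is $n^{1/3}$, and for the all-zero labels that model zero-shot ICL it is $n^{1/2}$. Any fixed amount of Gaussian label noise brings both exponents back to $1/4$.

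## 1. Introduction

A large language model can use in-context examples in two ways. It can recognize a skill acquired in pretraining, known as **task retrieval**, or fit a new function to the examples, known as **task learning** (Pan et al., 2023). Lin & Lee (2024) derived both modes from one pretraining distribution, a Gaussian mixture over linear regression tasks. Examples first re-weight the mixture components and later shift them toward the data.

Their model explains why examples can hurt. With correct labels, retrieval may select a misleading task, so the risk rises before it falls. With biased labels, retrieval may select the intended task and learning may then abandon it, so the risk falls before it rises.

In both accounts, retrieval selects a task and learning takes over. However, the posterior can change its selection many times before learning begins. This raises two questions: *How many times can more examples increase the risk of an optimally pretrained predictor? What regularity does the risk curve retain under every prior?*

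**A Measure of Non-Monotonicity.** Let $R_k$ be the risk with $k$ examples. We study the total variation $\mathrm{Osc}_K=\sum_{k<K}|R_{k+1}-R_k|$, which bounds the combined height of all ascents. Task learning sets in at about $1/\delta$ examples, where $\delta$ is the ratio of task variance to label variance in pretraining. Table 1 gives the largest possible $\mathrm{Osc}_K$ in terms of $n=\min\{K,1/\delta\}$.

| In-context labels | Largest $\mathrm{Osc}_K$ | Result |
|---|---|---|
| Correct | $\Theta(n^{1/4})$ | Theorem 5.2 |
| Biased, noiseless | $\Theta(n^{1/3})$ | Theorem 6.1 |
| All zero | $\Theta(n^{1/2})$ | Theorem 6.2 |
| Any of these plus Gaussian noise | $\Theta(n^{1/4})$ | Theorem 5.2 |

*Table 1: Worst-case total variation of the risk curve. The upper bounds do not depend on the number, centers, or weights of the components.*

**Analysis.** Informally, the exponent $1/4$ comes from the following balance. If $N$ components dominate in turn over $n$ examples, their expected log-weights share an upper envelope, and a typical winner leads by at most about $n/N^2$. Sampling noise moves the log-weights by about $\sqrt n$. The switches therefore remain visible in the expected risk up to $N\approx n^{1/4}$.

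Our constructions realize this balance. For the converse, we bound the change in risk by a product of two posterior standard deviations, and control each uniformly over priors.

**Consequences for the Two Phenomena.**

- **Early ascent can recur.** In dimension three, with equal mixture weights and correct labels, the risk can be steered through any sequence of $c\delta^{-1/4}$ values in $[0,4]$. Conversely, $N$ ascents of height $h$ require $\Omega((Nh)^4)$ examples.
- **Efficacy can be lost and regained.** With all-zero labels, the predictor can retrieve the target and then its negative $\Theta(\sqrt n)$ times. Gaussian random labels allow only $\Theta(n^{1/4})$ ascents of constant height, although both kinds of labels are uninformative.

## 2. Related Work

**Task Retrieval and Task Learning.** Xie et al. (2022) interpret ICL as Bayesian inference, and Pan et al. (2023) separate the two modes experimentally. The closest work is Lin & Lee (2024), whose model and posterior formula we use. Their Theorem 5.2 gives a condition under which $R_k>R_0$ for some $k$. Their Theorem 6.1 and Lemma 6.2 give U-shaped upper bounds for biased labels under margin conditions. Later, Azizian & Hasan (2025) bound the speed of task retrieval for general priors, and Yan et al. (2026) study the two modes inside trained Transformers. Our subject is how often the risk can change direction.

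**Non-Monotone Learning Curves.** Lu et al. (2024) find non-monotone dependence on context length for linear attention, and Chung et al. (2026) report unstable many-shot performance on reasoning tasks. Grünwald & van Ommen (2017) exhibit a broad risk peak for misspecified Bayesian regression. Loog & Viering (2022) survey further examples.

Two works address multiple peaks. Hart & Rinott (2022) give numerical examples in which an expected posterior probability has many modes, and prove unimodality in several conjugate models. Chen et al. (2021) prescribe the ascents of minimum-norm regression as the *dimension* grows. Our Theorem 5.1 is in their spirit, with context length as the variable. We know of no earlier sharp growth rate for the oscillation of a Bayesian risk curve.

**Proof Techniques.** Bounding a Gibbs variance by integrating by parts against a random perturbation is a known device in disordered systems (Chatterjee, 2015). A related Hessian bound is used in online learning (Abernethy et al., 2014). Our balance between curvature and noise parallels the $\sigma^{-1/2}$ complexity of polygons perturbed at scale $\sigma$ (Huiberts et al., 2023), with $\sigma=n^{-1/2}$. Theorem 5.3 uses the standard Gumbel-max identity and a classical bound on upper envelopes (Davenport & Schinzel, 1965; Szemerédi, 1974).

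## 3. Pretraining and Data Generative Model

### 3.1. Pretraining Tasks and In-Context Examples

**Assumption 1** (Pretraining Data; Lin & Lee, 2024).

(a) A task $(\mu,w)\in\mathbb R^d\times\mathbb R^d$ is drawn from $\sum_{m=1}^M\pi_m\,\mathcal N(\mu_m,\sigma_\mu^2I)\otimes\mathcal N(w_m,\sigma_w^2I)$, where $\pi_m>0$ and $\|\mu_m\|=\|w_m\|=1$.

(b) Given the task, examples are i.i.d. with $x\sim\mathcal N(\mu,\sigma_x^2I)$ and $y\mid x\sim\mathcal N(\langle w,x\rangle,\sigma_y^2)$.

(c) We write $\delta=\sigma_w^2/\sigma_y^2$ and $\kappa\delta=\sigma_\mu^2/\sigma_x^2$. We assume $0<\delta\le1$, $\kappa>0$ and $d\ge2$.

The Bayes-optimal next-token predictor $\mathcal F^*$ returns the posterior mean of the query's label. We take the version that is continuous in the prompt.

**Assumption 2** (In-Context Examples). The inputs $x_1,\dots,x_k$ and the query $x=x_{k+1}$ are i.i.d. $\mathcal N(\mu^*,\tau_x^2I)$, with $\|\mu^*\|=1$ and $\tau_x>0$. The labels are $y_i=\langle x_i,w^*\rangle+\tau_y\varepsilon_i$, where $\|w^*\|\le1$, $\tau_y\ge0$, and the $\varepsilon_i$ are independent standard Gaussians.

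For a unit *target* $u$, the ICL risk is
$$R_k=\mathbb E\big(\mathcal F^*(x_1,y_1,\dots,x_k,y_k,x)-\langle x,u\rangle\big)^2 .$$
The theory of Lin & Lee treats $\tau_y=0$ in three cases: correct labels ($w^*=u$), biased labels ($\|w^*\|=1$, $w^*\ne u$), and zero-shot ICL ($w^*=0$).

### 3.2. Ascents

The risk has *$N$ ascents of height $h$ within $K$ examples* if there are indices $0\le k_1<k_1'\le k_2<\dots\le k_N<k_N'\le K$ with $R_{k_j'}-R_{k_j}\ge h$ for every $j$. In that case
$$Nh\le \mathrm{Osc}_K:=\sum_{k=0}^{K-1}|R_{k+1}-R_k|.$$

Throughout, $K\ge1$ and $n=\min\{K,1/\delta\}$. We write $\Sigma=\mu^*\mu^{*\top}+\tau_x^2I$ and $\|z\|_\Sigma^2=z^\top\Sigma z$. Positive constants $c,C$ may change from line to line. They depend only on $(d,\sigma_x,\sigma_y,\tau_x,\tau_y,\kappa)$ and on any parameter shown as a subscript.

## 4. Inference and Repeated Retrieval

### 4.1. Closed-Form Expression of ICL Prediction

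Define
$$v_m=w_m-w^*,\qquad \bar x=\frac1k\sum_{i\le k}x_i,\qquad S=\frac1k\sum_{i\le k}x_ix_i^\top,\qquad \eta=\frac1k\sum_{i\le k}x_i\varepsilon_i,$$
with empty averages set to zero. It helps to vary the sample size while holding these averages fixed. For real $t\ge0$, let $A_t=(I+t\delta S)^{-1}$ and
$$L_m(t)=\log\pi_m+\frac{\langle\mu_m,t\bar x+x\rangle}{\sigma_x^2(1+(t+1)\kappa\delta)}-\frac{t}{2\sigma_y^2}\Big(v_m^\top SA_tv_m-2\tau_y\,v_m^\top A_t\eta\Big).\tag{1}$$
Let $\tilde\pi_m(t)\propto e^{L_m(t)}$ be the normalized weights, and set
$$\bar v(t)=\sum_m\tilde\pi_m(t)v_m,\qquad \tilde w(t)=w^*+A_t\bar v(t)+t\delta\tau_yA_t\eta.\tag{2}$$

**Lemma 4.1** (ICL Prediction). *With $k$ examples, $\mathcal F^*$ predicts $\langle x,\tilde w(k)\rangle$.*

This rewrites the posterior formula of Lin & Lee. The algebra is in Appendix A.

### 4.2. Prescribing the Retrieved Tasks

By choosing the input centers and the weights, we can make the predictor retrieve a given list of functions in a given order.

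**Theorem 4.2** (Prescribed Retrieval). *There is $c_0>0$, and for each $\epsilon\in(0,1)$ there is $c_\epsilon>0$, with the following property. Let $w_1,\dots,w_N$ be unit vectors, and put*
$$\Delta=\max_{i,j}\|v_iv_i^\top-v_jv_j^\top\|_F,\qquad \rho=\tau_y+\max_j\|v_j\|.$$
*Suppose that $\Delta\le c_0$ and*
$$N^2\big(1+(\Delta+\tau_y)\sqrt n\big)\le c_\epsilon n.\tag{3}$$
*Then there are unit vectors $\mu_j$, weights $\pi_j$, and lengths $k_1<\dots<k_N\le n$ such that the resulting $N$-component prior satisfies*
$$\big|R_{k_j}-\|w_j-u\|_\Sigma^2\big|\le\epsilon\rho\qquad\text{for all }j.$$

The proof is in Appendix B.2. Condition (3) displays the source of the three exponents. Noiseless labels affect a component's weight only through $v_jv_j^\top$, so the sampling noise that separates components scales with $\Delta$.

## 5. Repeated Ascents

### 5.1. Repeated Ascents with Equal Weights

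The weights in Theorem 4.2 may be very unequal. Repeated ascents do not require this. The next theorem uses equal weights, together with the dimension and sample noise levels of Lin & Lee's tetrahedron setting.

**Theorem 5.1** (Prescribed Risk Curves). *Let $d=3$, $\sigma_x=\sigma_y=\tau_x=\kappa=1$, $\tau_y=0$, $\mu^*=e_1$ and $w^*=u=e_2$. Let $\epsilon\in(0,1)$, $N\le c_\epsilon\delta^{-1/4}$ and $r_1,\dots,r_N\in[0,4]$. Then there are a prior with $N$ equally weighted components and lengths $k_1<\dots<k_N\le1/\delta$ such that*
$$|R_{k_j}-r_j|\le\epsilon\qquad\text{for all }j.$$

The proof is in Appendix B.3. For the sequence $0,4,0,4,\dots$, the predictor alternates between being almost exact and having about four times the risk of always predicting zero. All of its examples are i.i.d. and correctly labeled.

### 5.2. Matching Upper Bound

**Theorem 5.2** (Fourth-Root Law).

*(a) If $w^*=u$ or $\tau_y>0$, then every prior satisfies $\mathrm{Osc}_K\le Cn^{1/4}$.*

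*(b) For every in-context task, every target, and every integer $2\le M\le cn^{1/4}$, some prior with $M$ components has $\lfloor M/2\rfloor$ ascents of height $c$ within $K$ examples.*

Appendix D proves (a) and Appendix B.4 proves (b). Letting $K\to\infty$ in (a) shows that the whole risk curve has total variation $O(\delta^{-1/4})$. The length of the list in Theorem 5.1 is therefore optimal up to a constant.

### 5.3. The Effect of the Number of Components

Our constructions spend two components per ascent. This is nearly optimal, whatever the labels.

**Theorem 5.3** (Ascents Require Components). *For every $h>0$, a prior with $M\ge2$ components has at most $C_hM\log^*M$ ascents of height $h$, uniformly in $K$ and $\delta$. Here $\log^*$ is the iterated logarithm.*

The proof is in Appendix E. Consider correct labels, a small fixed height, and large $n$. The largest number of ascents over priors with at most $M$ components then lies between
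$$c\min\{M,\,n^{1/4}\}\qquad\text{and}\qquad C\min\{M\log^*M,\,n^{1/4}\}.$$

## 6. Repeated Efficacy of Biased-Label ICL

### 6.1. Biased Labels

**Theorem 6.1** (Cube-Root Law). *Let $\tau_y=0$ and $\|w^*\|=1$.*

*(a) Every prior satisfies $\mathrm{Osc}_K\le Cn^{1/3}$.*

*(b) If $\mu^*=w^*$, $u\perp w^*$ and $n\ge C$, then some prior has at least $c\sqrt n$ ascents of height $cn^{-1/6}$ within $K$ examples. The target can be the function of one of its centers.*

*(c) If $\|u-w^*\|\le\|w_m-w^*\|$ for all $m$, then $\mathrm{Osc}_K\le Cn^{1/4}$.*

The proofs are in Appendices B.4 and D. The condition in (c) follows from the margin condition in Lin & Lee's Assumption 4. The exponent $1/3$ thus requires a pretrained function that fits the biased labels more closely than the target does.

### 6.2. Zero-Shot ICL

Lin & Lee model uninformative labels by $y_i=0$, with two components whose functions are $u$ and $-u$. We keep these two functions and allow each to occur with several input centers.

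**Theorem 6.2** (Square-Root Law).

*(a) Under Assumptions 1 and 2, $\mathrm{Osc}_K\le C\sqrt n$.*

*(b) Let $w^*=0$, $\tau_y=0$, $\epsilon\in(0,1)$ and $N\le c_\epsilon\sqrt n$. There are a prior with all $w_m\in\{u,-u\}$ and lengths $k_1<\dots<k_N\le n$ such that $R_{k_j}\le\epsilon$ for odd $j$ and $R_{k_j}\ge4\|u\|_\Sigma^2-\epsilon$ for even $j$.*

The proofs are in Appendices B.4 and D. Gaussian random labels correspond to $w^*=0$ and $\tau_y>0$, where Theorem 5.2 applies. Constant labels and random labels therefore have different worst-case risk curves.

## 7. Conclusion

In the model of Lin & Lee, task retrieval can raise and lower the risk polynomially many times before task learning begins. Their single-turn pictures therefore cannot be strengthened to statements about all priors. What holds for all priors is a bound on total variation, and we determined its exponent for each kind of label.

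The results have four limitations: (i) the dimension, the noise levels and $\kappa$ are fixed, and we do not track the constants; (ii) the extremal priors are designed for the in-context task, and we make no claim that trained language models attain these rates; (iii) we do not count local maxima of arbitrarily small height; (iv) a factor $\log^*M$ remains in the dependence on $M$.

## A. The Derivation of ICL Prediction

Put $z=\sum_{i\le k}x_iy_i$. By Lemma 4.1, Corollary 4.4 and Appendix G of Lin & Lee (2024), the prediction on any prompt is $\langle x,\sum_m\tilde\pi_mA_k(w_m+\delta z)\rangle$. Up to a term independent of $m$,
$$\log\tilde\pi_m=\log\pi_m-\frac1{2\sigma_\mu^2}\left(\|\mu_m\|^2-\frac{\|\mu_m+\kappa\delta(k\bar x+x)\|^2}{1+(k+1)\kappa\delta}\right)-\frac{\|w_m\|^2-\|w_m+\delta z\|_{A_k}^2}{2\sigma_w^2}.$$
Since $\|\mu_m\|=1$, the second term gives the input term of (1).

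Next, $w_m+\delta z=v_m+A_k^{-1}w^*+k\delta\tau_y\eta$, which gives (2). Substituting the same identity in the last numerator gives
$$v_m^\top(I-A_k)v_m-2k\delta\tau_yv_m^\top A_k\eta$$
plus a term independent of $m$. Finally, $I-A_k=k\delta SA_k$ yields (1). ∎

## B. Prior Examples

### B.1. A Criterion for Retrieval

Setting $\bar x=x=\mu^*$, $S=\Sigma$ and $\eta=0$ in (1) gives the deterministic log-weights
$$\bar L_m(t)=\log\pi_m+\frac{\langle\mu_m,\mu^*\rangle}{\sigma_x^2}f(t)-\frac{v_m^\top B(t)v_m}{2\sigma_y^2},$$
where
$$f(t)=\frac{t+1}{1+(t+1)\kappa\delta},\qquad B(t)=t\Sigma(I+t\delta\Sigma)^{-1}.$$
Let $D_{ij}=\|\mu_i-\mu_j\|+\|v_iv_i^\top-v_jv_j^\top\|_F+\tau_y$ and $\rho=\tau_y+\max_m\|v_m\|$.

**Lemma B.1.** *Let $1\le k\le1/\delta$ and $G\ge1$. Suppose that component $j$ satisfies*
$$\bar L_j(k)-\bar L_i(k)\ge G\big(|i-j|+\sqrt k\,D_{ij}\big)\qquad\text{for all }i\ne j.\tag{4}$$
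*Then $\big|R_k-\|w_j-u\|_\Sigma^2\big|\le C\rho\,(G^{-1/4}+k\delta)$.*

*Proof.* The resolvent identity gives
$$kSA_k-B(k)=kA_k(S-\Sigma)(I+k\delta\Sigma)^{-1},$$
whose Frobenius norm is at most $k\|S-\Sigma\|_F$. Hence, at $t=k$ and simultaneously for all $i$,
$$|(L_j-L_i)-(\bar L_j-\bar L_i)|\le\sqrt k\,D_{ij}W,$$
where
$$W=\frac{\|\sum_{l\le k+1}(x_l-\mu^*)\|}{\sigma_x^2\sqrt k}+\frac{\sqrt k}{\sigma_y^2}\big(\|S-\Sigma\|_F+2\|\eta\|\big).$$
Computing second moments gives $\mathbb EW\le C$. On the event $W\le G$, condition (4) implies
$$1-\tilde\pi_j\le\sum_{i\ne j}e^{-G|i-j|}\le 2/G.$$
By Markov's inequality, $\mathbb E(1-\tilde\pi_j)^4\le\mathbb E(1-\tilde\pi_j)\le C/G$.

By (2),
$$\tilde w-w_j=A_k(\bar v-v_j)-k\delta SA_kv_j+k\delta\tau_yA_k\eta .$$
Its norm is at most $\rho\,[2(1-\tilde\pi_j)+k\delta(\|S\|+\|\eta\|)]$. Cauchy–Schwarz therefore gives
$$\big(\mathbb E\langle x,\tilde w-w_j\rangle^2\big)^{1/2}\le\big(\mathbb E\|x\|^4\;\mathbb E\|\tilde w-w_j\|^4\big)^{1/4}\le C\rho\,(G^{-1/4}+k\delta).$$
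By the triangle inequality in $L^2$, this also bounds $|\sqrt{R_k}-\|w_j-u\|_\Sigma|$. Both $\sqrt{R_k}$ and $\|w_j-u\|_\Sigma$ are then at most $C$, and the claim follows. ∎

Both constructions below use the same lengths. Given $\epsilon$, we first choose a small $\beta\in(0,1)$ and a large $G$, and then choose $c_\epsilon\le\beta/2$. The hypotheses on $N$ then imply $2N\le\beta n$. Set
$$b=\left\lfloor\frac{\beta n}{2N}\right\rfloor,\qquad T=2Nb,\qquad k_j=(N+j)b.$$
These satisfy
$$\beta n/2\le T\le\beta n,\qquad T/2<k_j\le T,\qquad T\delta\le\beta,\qquad k_i-k_j=\frac{(i-j)T}{2N}.\tag{5}$$

### B.2. Proof of Theorem 4.2

Choose $\beta$ and $G$ so that the error in Lemma B.1 is at most $\epsilon\rho$ whenever $k\delta\le\beta$. We will make the log-weights tangent to the parabola $\Phi(t)=t^2/(16T)$.

**Choice of the prior.** Let
$$\phi_j(t)=\frac{\sigma_x^2}{2\sigma_y^2}\big(v_j^\top B(t)v_j-v_1^\top B(t)v_1\big).$$
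Differentiation gives $|\phi_j'|\le C\Delta$ and $|f''|+|\phi_j''|\le C\delta$. For small $c_0$ and $\beta$, we have $|\phi_j'|\le1/8$ and $1/2\le f'\le1$ on $[0,T]$. Hence
$$p_j:=\frac{\Phi'(k_j)+\phi_j'(k_j)}{f'(k_j)}\in[-1/2,1/2].$$
Choose $\alpha_j$ so that $\ell_j:=\alpha_j+p_jf-\phi_j$ equals $\Phi$ at $k_j$. By the choice of $p_j$, the derivatives also agree there.

Fix a unit vector $\nu\perp\mu^*$ and define
$$\mu_j=p_j\mu^*+\sqrt{1-p_j^2}\,\nu,\qquad \pi_j\propto e^{\alpha_j/\sigma_x^2}.$$
Then $\bar L_j-\bar L_i=(\ell_j-\ell_i)/\sigma_x^2$.

**The margin.** For small $\beta$, we have $|\ell_i''|\le C\delta\le C\beta/T\le1/(16T)$. Thus $(\Phi-\ell_i)''\ge1/(16T)$ on $[0,T]$. Writing $\Gamma=T/N^2$, we obtain
$$\ell_j(k_j)-\ell_i(k_j)=(\Phi-\ell_i)(k_j)\ge\frac{(k_j-k_i)^2}{32T}=\frac{\Gamma(i-j)^2}{128}.\tag{6}$$

**The noise.** On $[0,T]$, the derivative of $\Phi'/f'$ is at most $C/T$ in absolute value. So $|p_i-p_j|\le C(\Delta+|i-j|/N)$. The map $p_j\mapsto\mu_j$ is Lipschitz on $[-1/2,1/2]$, so for $i\ne j$,
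$$|i-j|+\sqrt{k_j}\,D_{ij}\le C|i-j|\Big(1+(\Delta+\tau_y)\sqrt n+\sqrt\Gamma\Big).\tag{7}$$
By (3) and (5),
$$\Gamma\ge\frac{\beta}{2c_\epsilon}\big(1+(\Delta+\tau_y)\sqrt n\big).$$
For small $c_\epsilon$, (6) and (7) therefore imply (4) at every $k_j$. Lemma B.1 completes the proof. ∎

### B.3. Proof of Theorem 5.1

Here $\Sigma=\mathrm{diag}(2,1,1)$, and we use (5) with $n=1/\delta$. Learning proceeds faster along $e_1$ than along the other axes. We use this difference in place of unequal weights.

Choose $\beta\le\epsilon/6$ and $G$ so that the error in Lemma B.1 is at most $\epsilon/2$ whenever $k\delta\le\beta$. Put
$$g(t)=\frac t{1+t\delta},\qquad s(t)=\frac{t\delta}{1+2t\delta},\qquad s_j=s(k_j)\le\beta.$$
Then $B=g\cdot\mathrm{diag}(2(1-s),1,1)$ and $0\le f-g\le1$.

**Choice of the prior.** Pick $\theta_j$ with $2-2\cos\theta_j=r_j$, and let
$$w_j=\big(\sqrt{s_j},\ \sqrt{1-s_j}\cos\theta_j,\ \sqrt{1-s_j}\sin\theta_j\big).$$
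The risk of this function is
$$r_j':=\|v_j\|_\Sigma^2=2+s_j-2\sqrt{1-s_j}\cos\theta_j.$$
Since $1-s_j\le\sqrt{1-s_j}\le1-s_j/2$, we have $2s_j\le r_j'\le4$ and $|r_j'-r_j|\le3s_j\le\epsilon/2$. In particular,
$$p_j:=\frac{r_j'-s_j^2}{2}-1\in[-1,1].$$
Take $\mu_j=p_je_1+\sqrt{1-p_j^2}\,e_2$ and $\pi_j=1/N$.

**The margin.** We have $v_j^\top Bv_j=g\,(r_j'-2ss_j)$, and therefore
$$\bar L_j=-\log N+g\left(-1+\frac{s^2}2-\frac{(s-s_j)^2}2\right)+p_j(f-g).$$
By (5), $g(k_j)\ge\beta n/8$. Also $s'\ge\delta/9$ on $[0,n]$, so $|s_i-s_j|\ge\beta|i-j|/(36N)$. Using $N\le c_\epsilon n^{1/4}$, we get
$$\bar L_j(k_j)-\bar L_i(k_j)\ge\tfrac12g(k_j)(s_i-s_j)^2-2\ge\frac{c\beta^3}{c_\epsilon^2}\sqrt n\,(i-j)^2-2.$$
Since $D_{ij}\le10$, condition (4) holds for small $c_\epsilon$. Lemma B.1 gives $|R_{k_j}-r_j'|\le\epsilon/2$. ∎

### B.4. The Three Lower Bounds

Each bound applies Theorem 4.2 to a list that alternates between two functions.

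**Theorem 5.2(b).** Alternate between $u$ and a unit vector $u'$ with $\|u-u'\|=\min\{1,c_0/4\}$. Then $\Delta\le4\|u-u'\|\le c_0$ and $\rho\le2+\tau_y$. The two risk levels are $0$ and $\|u-u'\|_\Sigma^2\ge c$. Fix $\epsilon$ small enough that each error is at most a quarter of this gap. Condition (3) holds for $N=M\le cn^{1/4}$.

**Theorem 6.1(b).** Let $s=n^{-1/6}$, and alternate between $w_+$ and $w_-$, where
$$w_\pm=\sqrt{1-s^2}\,w^*\pm su.$$
With $\gamma=1-\sqrt{1-s^2}\le s^2$, we have $v_\pm=-\gamma w^*\pm su$. Hence
$$\rho=\sqrt{2\gamma}\le\sqrt2\,s,\qquad \Delta=2\sqrt2\,\gamma s\le3n^{-1/2}.$$
For $n\ge C$, the hypotheses of Theorem 4.2 hold with $N=\lfloor\sqrt{c_\epsilon n}/2\rfloor$. Since $\mu^*=w^*\perp u$,
$$\|w_\pm-u\|_\Sigma^2=(1+\tau_x^2)(1-s^2)+\tau_x^2(1\mp s)^2.$$
These levels differ by $4\tau_x^2s$. Taking $\epsilon=\min\{1,\tau_x^2\}/2$ gives $\lfloor N/2\rfloor$ ascents of height $2\tau_x^2s$.

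Finally, add a component centered at $(\mu^*,u)$. As its weight tends to zero, its effect on $R_0,\dots,R_K$ vanishes by dominated convergence.

**Theorem 6.2(b).** Alternate between $u$ and $-u$. Since $w^*=0$, we have $\Delta=0$ and $\rho=1$. Condition (3) becomes $N^2\le c_\epsilon n$, and the risk levels are $0$ and $4\|u\|_\Sigma^2$. ∎

## C. Proof Tools

Let $V=S-\bar x\bar x^\top$ and $\xi=(\bar x,V,\eta)$. We view $\xi$ as a Euclidean vector, using the Frobenius norm on symmetric matrices. Write $\mathbb E_k$ for expectation when $\xi$ is computed from $k$ examples and $x$ is an independent query.

Put $\xi_\infty=(\mu^*,\tau_x^2I,0)$, and let $\Omega$ be the closed ball of radius $\min\{1,\tau_x^2/2\}$ around it. On $\Omega$ we have $cI\preceq S\preceq CI$. Fix a smooth radial cutoff $0\le\chi\le1$ that is supported in $\Omega$ and equals one on the ball of half the radius.

The entries of $\bar x$, $S$ and $\eta$ are averages of i.i.d. sub-exponential variables. Moment bounds and Bernstein's inequality give
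$$\mathbb E_k\|\xi-\xi_\infty\|^2\le C/k,\qquad \mathbb P_k(\chi\ne1)\le Ce^{-ck}.\tag{8}$$
By (2), $\|\tilde w(k)\|\le3+k\tau_y\|\eta\|$. So $R_k\le C$ for $k\le d+2$, and Cauchy–Schwarz with (8) gives
$$\mathbb E_k\big[(1-\chi)\langle x,\tilde w(k)-u\rangle^2\big]\le Ce^{-ck}.\tag{9}$$

**Lemma C.1.** *Let $k\ge d+2$.*

*(a) (Change of sample size.) For every square-integrable $F(\xi,x)$,*
$$|\mathbb E_{k+1}F-\mathbb E_kF|\le\frac Ck\Big(\sqrt{\mathbb E_kF^2}+\sqrt{\mathbb E_{k+1}F^2}\Big).$$

*(b) (Integration by parts.) Let $Y$ be a smooth vector field with $\|Y\|+|\mathrm{div}\,Y|\le\Lambda$ on $\Omega$. For every smooth $\varphi(\xi)$,*
$$|\mathbb E_k[\chi\,\partial_Y\varphi]|\le C\Lambda\sqrt k\,\sup_\Omega|\varphi|.$$

*(c) (Gaussian limit.) The law of $\sqrt k(\xi-\xi_\infty)$ converges to a Gaussian law in total variation distance.*

*Proof.* The sample mean is $\mathcal N(\mu^*,\tau_x^2I/k)$. Independently, $V$ is Wishart with $k-1$ degrees of freedom and scale $\tau_x^2I/k$. Given both, $\eta\sim\mathcal N(0,S/k)$. So the density of $\xi$ on $\{V\succ0\}$ is
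$$P_k(\xi)=\mathcal Z(k)^{-1}(\det V)^{-(d+2)/2}(\det S)^{-1/2}e^{-kJ(\xi)},$$
where
$$2J=\frac{\|\bar x-\mu^*\|^2+\mathrm{tr}\,V}{\tau_x^2}-\log\det V+\eta^\top S^{-1}\eta.$$
For real $k\ge d+2$, the normalizing constant is
$$\mathcal Z(k)=C\,k^{-d}\Big(\frac{2\tau_x^2}k\Big)^{d(k-1)/2}\prod_{j=1}^d\Gamma\Big(\frac{k-j}2\Big).$$

(a) Since $(\log\Gamma)''(y)=1/y+O(y^{-2})$ for $y\ge1$,
$$(\log\mathcal Z)''(k)=\frac d{k^2}-\frac d2\Big(\frac1k+\frac1{k^2}\Big)+\frac14\sum_{j=1}^d(\log\Gamma)''\Big(\frac{k-j}2\Big)=O(k^{-2}).$$
It follows that
$$\int\sqrt{P_kP_{k+1}}=\frac{\mathcal Z(k+\frac12)}{\sqrt{\mathcal Z(k)\mathcal Z(k+1)}}\ge1-\frac C{k^2},$$
so $\|\sqrt{P_{k+1}}-\sqrt{P_k}\|_{L^2}\le C/k$. Factor $P_{k+1}-P_k$ as a difference of squares and apply Cauchy–Schwarz.

(b) We have $\nabla J(\xi_\infty)=0$. Hence $\|\nabla\log P_k\|\le C+Ck\|\xi-\xi_\infty\|$ on $\Omega$, and by (8) the right side has mean at most $C\sqrt k$. The claim follows from
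$$\mathbb E_k[\chi\,\partial_Y\varphi]=-\mathbb E_k\big[\varphi\,(\partial_Y\chi+\chi\,\mathrm{div}\,Y+\chi\,\partial_Y\log P_k)\big].$$

(c) The Hessian $\nabla^2J(\xi_\infty)$ is positive definite. By Taylor's theorem, the density of $z=\sqrt k(\xi-\xi_\infty)$ equals
$$b_k\,(1+o(1))\exp\big(-\tfrac12z^\top\nabla^2J(\xi_\infty)z\big)$$
uniformly on bounded sets, for some numbers $b_k$. These laws are tight by (8), so $b_k$ converges to the Gaussian normalizing factor. Scheffé's lemma finishes the proof. ∎

## D. Upper Bounds on the Total Variation of ICL Risk

We prove Theorems 5.2(a), 6.1(a), 6.1(c) and 6.2(a) together. The claim is that $\mathrm{Osc}_K\le Cn^\lambda$ in each of the following cases.

| Case | Condition | $\lambda$ |
|---|---|---|
| I | $\tau_y>0$ | $1/4$ |
| II | $\tau_y=0$, $\lVert w^*\rVert=1$, and $\lVert u-w^*\rVert\le\min_m\lVert v_m\rVert$ | $1/4$ |
| III | $\tau_y=0$ and $\lVert w^*\rVert=1$ | $1/3$ |
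| IV | No further condition | $1/2$ |

Case II includes noiseless correct labels.

Fix an integer $q\ge d+2$ and put $a=1/(1+q\delta)$. Below, $k,t\in[q,2q]$, and pointwise bounds are stated on $\Omega$. There we have
$$\|A_t\|\le Ca,\qquad \|A_t^{-1}\|\le C/a,\qquad \delta a\le1/q,\qquad \|\tilde w(t)-w^*\|\le C(a+\|\eta\|)\le C.\tag{10}$$

The symbols $\mathbb E_{\tilde\pi}$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to an index $m$ drawn from $\tilde\pi(t)$. In particular, $\mathrm{Var}(v)=\mathbb E_{\tilde\pi}\|v_m-\bar v\|^2$. A dot denotes $\partial_t$ with $(\xi,x)$ fixed. For fixed numbers $\psi_m$ and any directional derivative $\partial$,
$$\partial\,\mathbb E_{\tilde\pi}\psi=\mathrm{Cov}(\psi,\partial L).\tag{11}$$

### D.1. The Posterior Is Rarely Undecided

**Lemma D.1.** *For every query $x$,*
$$\mathbb E_k\big[\chi\,\|\tilde w(t)-u\|^2\,\mathrm{Var}(v)\,\big|\,x\big]\le Ca^{-2}q^{2\lambda-1}.$$

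*Proof.* We condition on $x$ throughout. Case IV is immediate from (10) and $\|v_m\|\le2$.

**Case I.** Consider the field $Y=(t\tau_y)^{-1}A_t^{-1}e_j$ in the $\eta$-coordinates. It has zero divergence and norm at most $C/(aq)$. By (1), $\partial_YL_m=\langle v_m,e_j\rangle/\sigma_y^2$. Apply Lemma C.1(b) to $\varphi=\langle\bar v,e_j\rangle$, use (11), and sum over $j$. This gives $\mathbb E_k[\chi\mathrm{Var}(v)]\le Ca^{-1}q^{-1/2}$, which suffices by (10).

**A common estimate for Cases II and III.** Let $U$ be a fixed symmetric matrix with $\|U\|\le2$. Consider the field $Y=t^{-1}A_t^{-1}UA_t^{-1}$ in the $V$-coordinates. Since $A_t^{-1}=I+t\delta S$, both $Y$ and its first derivatives are bounded by $C/(a^2q)$. Moreover,
$$\partial_Y(tSA_t)=\partial_Y\frac{I-A_t}\delta=tA_tYA_t=U.$$
Hence $\partial_YL_m=-v_m^\top Uv_m/(2\sigma_y^2)$. By Lemma C.1(b) and (11), whenever $|\psi_m|\le2$,
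$$\big|\mathbb E_k[\chi\,\mathrm{Cov}(\psi,v^\top Uv)]\big|\le Ca^{-2}q^{-1/2}.\tag{12}$$

Let $v,v'$ be independent posterior draws. Write $v=r\omega$ with $r=\|v\|$ and $\|\omega\|=1$, fixing $\omega$ arbitrarily when $r=0$. Define $r',\omega'$ in the same way.

Since $\|w_m\|=\|w^*\|=1$, we have $\langle v,w^*\rangle=-r^2/2$. So the matrix $U_j=-(e_jw^{*\top}+w^*e_j^\top)$ satisfies $v^\top U_jv=r^3\omega_j$. Consequently,
$$2\,\mathrm{Cov}(r,v^\top v)=\mathbb E_{\tilde\pi}\big[(r+r')(r-r')^2\big],$$
$$2\sum_j\mathrm{Cov}(\omega_j,v^\top U_jv)=\mathbb E_{\tilde\pi}\big[(r^3+r'^3)(1-\langle\omega,\omega'\rangle)\big].$$
We also have
$$\|v-v'\|^2=(r-r')^2+2rr'(1-\langle\omega,\omega'\rangle),\qquad rr'(r+r')\le r^3+r'^3.$$
Combining these relations,
$$Q:=\mathbb E_{\tilde\pi}\big[(r+r')\|v-v'\|^2\big]\le2\,\mathrm{Cov}(r,v^\top v)+4\sum_j\mathrm{Cov}(\omega_j,v^\top U_jv).$$
By (12),
$$\mathbb E_k[\chi Q]\le Ca^{-2}q^{-1/2}.\tag{13}$$

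**Case III.** Since $\|v-v'\|\le r+r'$,
$$\mathrm{Var}(v)\le\big(\mathbb E_{\tilde\pi}\|v-v'\|^3\big)^{2/3}\le Q^{2/3}.$$
Jensen's inequality and (13) give $\mathbb E_k[\chi\mathrm{Var}(v)]\le Ca^{-4/3}q^{-1/3}$, which suffices.

**Case II.** Using $\|\bar v\|\le r+\|v-\bar v\|$ and then Jensen's inequality,
$$\|\bar v\|\,\mathrm{Var}(v)\le\mathbb E_{\tilde\pi}\big[r\|v-v'\|^2\big]+\mathbb E_{\tilde\pi}\|v-v'\|^3\le2Q.$$
The hypothesis $\|u-w^*\|\le r$ gives $\|u-w^*\|\mathrm{Var}(v)\le Q$. Finally, $\|\tilde w-u\|\le\|\bar v\|+\|u-w^*\|\le4$. Hence $\|\tilde w-u\|^2\mathrm{Var}(v)\le12Q$, and (13) applies. ∎

### D.2. Re-weighting Has a Bounded Budget

**Lemma D.2.**
$$\sum_{k=q}^{2q-1}\int_k^{k+1}\mathbb E_k\big[\chi\,\mathrm{Var}(\dot L(t))\big]\,dt\le Ca^2 .$$

*Proof.* The derivatives needed in (1) are
$$\partial_t(tA_t)=A_t^2,\qquad \dot A_t=-\delta SA_t^2,\qquad \partial_t\frac{t\bar x+x}{1+(t+1)\kappa\delta}=\frac{(1+\kappa\delta)\bar x-\kappa\delta x}{(1+(t+1)\kappa\delta)^2}.$$
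Differentiating once more and using (10), we get
$$|\dot L_m|\le Ca^2(1+\|x\|),\qquad |\ddot L_m|\le C\delta a^3(1+\|x\|)\le Ca^2(1+\|x\|)/q.$$
Let $H(t)=\chi\,\mathbb E_{\tilde\pi}\dot L(t)$. Then $\dot H=\chi\mathrm{Var}(\dot L)+\chi\,\mathbb E_{\tilde\pi}\ddot L$. So the $k$-th summand is at most
$$\mathbb E_kH(k+1)-\mathbb E_kH(k)+\frac{Ca^2}q\le\mathbb E_{k+1}H(k+1)-\mathbb E_kH(k)+\frac{Ca^2}q,$$
where the inequality uses Lemma C.1(a). The sum telescopes, and both boundary terms are at most $Ca^2$ in absolute value. ∎

### D.3. Summary

Define
$$F(t)=\chi\cdot\big(\langle x,\tilde w(t)-u\rangle^2-\langle x,w^*-u\rangle^2\big).$$
By (8) and (9), $R_k=\|w^*-u\|_\Sigma^2+\mathbb E_kF(k)+O(e^{-ck})$. Therefore
$$|R_{k+1}-R_k|\le\underbrace{|\mathbb E_{k+1}F(k+1)-\mathbb E_kF(k+1)|}_{\text{Part A}}+\underbrace{\int_k^{k+1}\mathbb E_k|\dot F(t)|\,dt}_{\text{Part B}}+Ce^{-ck}.$$

**Part A.** By (10), $|F|\le C\chi\|x\|^2(a+\|\eta\|)$. Lemma C.1(a) and (8) bound Part A by $C(a+q^{-1/2})/q$.

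**Part B.** Differentiating (2) gives
$$\dot{\tilde w}=\underbrace{-\delta SA_t^2\bar v+\delta\tau_yA_t^2\eta}_{\text{component shifting}}+\underbrace{A_t\,\mathrm{Cov}(v,\dot L)}_{\text{component re-weighting}}.$$
The shifting term has norm at most $C\delta a^2\le Ca/q$. Thus
$$|\dot F|\le Ca\,\chi\|x\|^2\Big(\frac1q+\|\tilde w-u\|\sqrt{\mathrm{Var}(v)}\sqrt{\mathrm{Var}(\dot L)}\Big).$$
Sum over $q\le k<2q$, and apply Cauchy–Schwarz jointly in $(k,t,\xi,x)$. Lemma D.1 holds for each $x$, so the weight $\|x\|^4$ costs only a constant. Together with Lemma D.2, this bounds the sum of Part B by
$$Ca+Ca\,\big(q\cdot a^{-2}q^{2\lambda-1}\big)^{1/2}\big(a^2\big)^{1/2}\le Ca\,q^\lambda.$$

**Summing over scales.** We have shown that
$$\sum_{k=q}^{2q-1}|R_{k+1}-R_k|\le Cq^{-1/2}+\frac{Cq^\lambda}{1+q\delta}.$$
Sum this over all $q=2^j(d+2)<K$. The first term sums to a constant. The second is at most $Cq^\lambda$ for $q\le1/\delta$ and at most $Cq^{\lambda-1}/\delta$ for larger $q$. Since $0<\lambda<1$, both geometric sums are at most $Cn^\lambda$. The lengths $k<d+2$ contribute a constant. Hence $\mathrm{Osc}_K\le Cn^\lambda$. ∎

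## E. Proof of Theorem 5.3

We use the following classical bound (Davenport & Schinzel, 1965; Szemerédi, 1974). *If every two of $M\ge2$ continuous functions on an interval agree at no more than $s$ points, then their upper envelope has at most $C_sM\log^*M$ pieces.*

**Reduction to algebraic paths.** For fixed $\xi$, let $\mathcal L(t,\xi)=\mathbb E_x\langle x,\tilde w(t)-u\rangle^2$. This is at most $C$ on $\Omega$, for all $t$. Let $Z$ have the Gaussian limit law of Lemma C.1(c), and define
$$\hat R(t)=\mathbb E\big[\mathbf 1\{\|Z\|\le\Lambda\}\,\mathcal L(t,\xi_\infty+Z/\sqrt t)\big].$$
We consider only $t\ge t_0$, where $t_0$ is large enough that all these points lie in $\Omega$. By (8), (9) and Lemma C.1(c),
$$|R_k-\hat R(k)|\le C/\Lambda^2+o(1)\qquad(k\to\infty),$$
uniformly in the prior, $\delta$, $w^*$ and $u$. Rotation invariance gives uniformity in $\mu^*$.

Choose $\Lambda$ and then $t_0$, depending on $h$, so that this error is at most $h/4$ for $k\ge t_0$. Every ascent of height $h$ that starts after $t_0$ is then a rise of at least $h/2$ for $\hat R$. At most $t_0+1$ ascents start earlier. It remains to bound the total variation of $\hat R$ on $[t_0,\infty)$ by $CM\log^*M$.

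**Variation along one path.** Fix $x$ and $Z$ with $\|Z\|\le\Lambda$, and substitute $\xi=\xi_\infty+Z/\sqrt t$. Each $L_m$, and each entry of $A_t$ and $t\delta A_t\eta$, becomes a rational function of $\sqrt t$. Their degrees are bounded in terms of $d$, and they have no poles for $t\ge t_0$.

The entries of $A_t$ and $t\delta A_t\eta$ are bounded by $C$ and have boundedly many monotone pieces. Their total variation is therefore at most $C$.

For $\bar v$, let $\gamma_1,\dots,\gamma_M$ be independent standard Gumbel variables. The Gumbel-max identity gives, for each $t$,
$$\bar v(t)=\mathbb E_\gamma\,v_{m(t)},\qquad m(t)=\arg\max_m\,\big(L_m(t)+\gamma_m\big).$$
Almost surely no two of the functions $L_m+\gamma_m$ are identical. The number of points at which any two agree is then bounded in terms of $d$.

By the envelope bound, $m(t)$ almost surely changes at most $CM\log^*M$ times along any fixed finite increasing sequence of times. Each change moves $v_{m(t)}$ by at most $2$. Hence $\bar v$ has total variation at most $CM\log^*M$, and by (2) so does $\tilde w$.

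Since $\tilde w$ is bounded, $\langle x,\tilde w-u\rangle^2$ has total variation at most $C\|x\|^2M\log^*M$. Averaging over $x$ and $Z$ completes the proof. ∎
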